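\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bff}{\mathbf f}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{How Many Features Does a Very Deep Feedforward Neural Network Extract? Undecidability and Exact Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ReLU networks that approximate a Bayes action with the least squared parameter norm. At large depth, the norm per layer measures how many features the network extracts. We prove that this quantity is uncomputable. For piecewise linear Bayes actions, no algorithm estimates it within any constant smaller than $1/2$, whether the fit is exact or approximate. For small positive tolerances the constant $1/2$ is optimal, and we find the exact value for several natural classes. It is $r$ for $r$-sparse codes. For injective Bayes actions on a compact connected $r$-dimensional manifold, it is $r$ if the manifold has a boundary and $r+1$ otherwise. In these cases the value also equals the number of degrees of freedom of the deep hidden layers. The lower bounds rest on a mutual information inequality that loses no constant from layer to layer. No weak dependence between data and label is assumed.
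\end{abstract}

\section{Introduction}
Deep networks are thought to succeed by compressing their inputs into a few useful features. Shisher, Ornee, and Sun \cite{SOS} made this precise for weakly dependent data and labels. They showed that the optimal weights and features of a layer form a rank-$k$ approximation of a matrix built from Bayes actions. There, $k$ is a width fixed in advance. In a wide network trained with weight decay, the objective chooses $k$, and the dependence need not be weak. This paper asks which $k$ is chosen.

We minimize the squared parameter norm over all networks of a given depth that are within $\epsilon$ of the Bayes action. A layer that passes on $k$ features unchanged costs $k$, so the natural count is the optimal cost per layer at large depth. Our contributions are as follows.
\begin{itemize}
\item The count is uncomputable. For piecewise linear Bayes actions of odd Jacobian rank $r\ge3$, it is undecidable whether the count equals $r$ or is at least $r+1-4/(2r-1)$. This holds for every $\epsilon\in[0,1/8]$, including exact representation (see Theorem \ref{thm:und} and Corollary \ref{cor:und}).
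\item For small $\epsilon>0$ and every continuous Bayes action, the count lies between two integer ranks that differ by at most one. The undecidable gap is therefore asymptotically as large as possible. The two ranks coincide for rank-one problems, sparse codes, and injective Bayes actions on manifolds, which gives exact values (see Theorems \ref{thm:ranks}--\ref{thm:exact}).
\item When both ranks equal $k$, almost all weight matrices of an optimal network are close to partial isometries of rank $k$. Every deep hidden layer, viewed as a noisy channel, then has exactly $k$ degrees of freedom (see Theorem \ref{thm:feat}).
\end{itemize}

\subsection{Related Work}
The local analysis in \cite{SOS} builds on \cite{Huang}. The view that hidden layers discard irrelevant information was proposed in \cite{Tishby}.

The closest work is by Jacot \cite{J1}, who introduced the infinite-depth cost for $\epsilon=0$. He bounded it below by the Jacobian rank and above by the bottleneck rank, and conjectured that the upper bound is tight. In \cite{J2}, he described the weight matrices when the cost meets the Jacobian bound. Boix-Adsera \cite{Boix} proved analogous bounds for residual networks, and Ongie and Parhi \cite{OP} extended the Jacobian bound to Lipschitz functions. The bottleneck rank is uncomputable because embeddability is undecidable \cite{MTW}, but this implies nothing about the cost without a matching lower bound. In fact, for $\epsilon>0$ we show that the cost can be half the bottleneck rank.

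Several ingredients come from other fields. Aishwarya and Li \cite{AL} proved that contractions reduce the information sent through a Gaussian channel. Douady and Oesterl\'e \cite{DO} used products of singular values to bound the size of an image. The encoding of Diophantine equations by Whitehead products is due to \v{C}adek et al.\ \cite{Cadek}. Embeddings in products of trees were studied in \cite{Bowers,MZ}.

\section{Model and Problem}

\subsection{Deep Feedforward Neural Network Model}
A network of depth $m$ maps $\bff^{(0)}(x)=x\in\R^d$ to features and an action by
\begin{align}
\bff^{(i)}(x)&=h\big(\bW^{(i)}\bff^{(i-1)}(x)+\mathbf b^{(i)}\big),\quad 1\le i<m,\\
\ba(x)&=\bW^{(m)}\bff^{(m-1)}(x)+\mathbf b^{(m)}\in\R^n.
\end{align}
The activation $h(z)=\max\{z,\alpha z\}$, with fixed $0\le\alpha<1$, acts on each coordinate. The hidden widths are finite but unrestricted. The \emph{cost} of the network is
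\begin{align}
\sum_{i=1}^m\big(\|\bW^{(i)}\|_F^2+\|\mathbf b^{(i)}\|_2^2\big).
\end{align}

\subsection{Supervised Learning Problem}
Let $X\in\cX\subset\R^d$ be the data, $Y$ the label, and $L$ a loss function. Fix a Bayes action
\begin{align}
\ba^*(x)\in\arg\min_{\ba\in\R^n}\mathbb E[L(Y,\ba)\mid X=x].
\end{align}
\begin{assumption}
The set $\cX$ is compact and $\ba^*$ is continuous.
\end{assumption}
Every continuous map arises in this way, since we may take the squared loss and $Y=\ba^*(X)$. We fix a closed cube $\cB\supseteq\cX$.

\subsection{Problem Reformulation}
As in \cite[Assumption 3]{SOS}, we consider networks that satisfy
\begin{align}\label{eq:feas}
\|\ba(x)-\ba^*(x)\|_2\le\epsilon\quad\text{for all }x\in\cX.
\end{align}
Let $R_m(\epsilon)$ be the infimum of the cost over networks of depth $m$ satisfying \eqref{eq:feas}. We study $R_m(\epsilon)/m$ as $m\to\infty$ with $\epsilon$ fixed. The case $\epsilon=0$ is the quantity introduced in \cite{J1}.

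Piecewise linear (PL) maps are continuous and have finitely many pieces. Every PL map is computed by a network \cite{Arora}. If $\cX$ is a polyhedron and $\ba^*$ is PL, its \emph{Jacobian rank} $r$ is the largest rank of its affine pieces, which equals $\dim\ba^*(\cX)$. Its \emph{bottleneck rank} is the least $k$ such that $\ba^*$ factors through $\R^k$ by PL maps.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros, and set
\begin{align}
\omega_k(A)=s_1(A)\cdots s_k(A).
\end{align}
Logarithms are natural. Constants, including those in $O(\cdot)$, never depend on the depth or the widths.

\section{Main Results: The Number of Features in\\ Very Deep Feedforward Neural Networks}

\subsection{Information Carried Through the Layers}
For a finitely supported random vector $Z$, let
\begin{align}
I_\sigma(Z)=I(Z;Z+\sigma N),
\end{align}
where $N$ is an independent standard Gaussian vector.

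\begin{lemma}\label{lem:info}
The following hold for every $\sigma>0$.
\begin{itemize}
\item[(a)] If $T$ is $1$-Lipschitz on the support of $Z$, then $I_\sigma(T(Z))\le I_\sigma(Z)$.
\item[(b)] If $t_1\ge\cdots\ge t_k>0$ and $s_j(A)\le t_j$ for $j\le k$, then
\begin{align}
I_{t_k\sigma}(AZ)\le I_\sigma(Z)+\sum_{j=1}^k\log\frac{t_j}{t_k}.
\end{align}
\item[(c)] Every compact $\mathcal S\subset\R^k$ of positive volume supports some $Z$ with $I_\sigma(Z)\ge\log\vol_k\mathcal S-k\log\sigma-C_k$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:info}. Part (a) is due to \cite{AL}.
\end{proof}

\begin{lemma}\label{lem:vol}
Let $G=T_m\circ A_m\circ\cdots\circ T_1\circ A_1$ map a compact set $\mathcal K$ into $\R^k$. Suppose that each $A_i$ is linear and each $T_i$ is $1$-Lipschitz on the set to which it is applied. Then
\begin{align}
\vol_k G(\mathcal K)\le C\prod_{i=1}^m\omega_k(A_i),
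\end{align}
where $C$ depends only on $k$ and the diameter of $\mathcal K$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:vol}.
\end{proof}

The dimension of $\mathcal K$ may exceed $k$. In that case, pointwise bounds on the Jacobian do not control the volume of the image \cite{Kaufman}. Covering by balls in each layer would give $C^m$ in place of $C$, which is too weak for our purposes.

\subsection{Undecidability of the Number of Features}
\begin{theorem}\label{thm:und}
Fix an odd integer $r\ge3$. An algorithm converts each polynomial equation with integer coefficients into a compact polyhedron $\cX$ and a PL map $\ba^*:\cX\to\R^{r+1}$ of Jacobian rank $r$, both given by rational data, such that the following hold for every $\epsilon\in[0,1/8]$.
\begin{itemize}
\item[(a)] If the equation has an integer solution, then
\begin{align}
R_m(\epsilon)=rm+O(1).
\end{align}
\item[(b)] If it has none, then
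\begin{align}\label{eq:gap}
\liminf_{m\to\infty}\frac{R_m(\epsilon)}m\ge r+1-\frac4{2r-1}.
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:und}.
\end{proof}

The proof of (b) extracts an integer solution from any sufficiently deep network that is too cheap. It feeds interpolated hidden features into the later layers and reads the solution from the winding numbers of the outputs.

\begin{corollary}\label{cor:und}
Fix $\epsilon\in[0,1/8]$ and $c<1/2$. No algorithm, given a rational PL Bayes action on a polyhedron, always returns a number within $c$ of $\liminf_m R_m(\epsilon)/m$. The same holds for the limit superior, and for the limits of both quantities as $\epsilon\downarrow0$.
\end{corollary}
\begin{proof}
Choose an odd $r$ with $1-4/(2r-1)>2c$. By Theorem \ref{thm:und}, such an algorithm would decide Hilbert's tenth problem, which is impossible \cite{Mat}.
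\end{proof}

The same argument shows that the cost is already uncomputable for Jacobian rank three and four outputs. Hence no effectively computable notion of rank can describe it in general.

\subsection{Exact Values and the Structure of Hidden Layers}
We now take $\epsilon>0$. A \emph{tree} is a finite connected graph without cycles, regarded as a one-dimensional polyhedron.

\begin{definition}
The \emph{relaxed Jacobian rank} $k_J$ is the least $k$ such that $\ba^*$ is a uniform limit on $\cX$ of PL maps $\R^d\to\R^n$ whose pieces all have rank at most $k$.

The \emph{tree rank} $k_T$ is the least $k$ such that $\ba^*$ is a uniform limit of maps $g\circ e$, where $e:\cX\to\cT$ and $g:\cT\to\R^n$ are continuous and $\cT$ is a product of $k$ trees.
\end{definition}

The tree rank replaces the $k$ real-valued features of the bottleneck rank by $k$ tree-valued features. The next lemma shows that these are asymptotically no more expensive.

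\begin{lemma}\label{lem:tree}
Let $g\circ e$ be as above and $\epsilon>0$. For all large $m$, some network of depth $m$ is within $\epsilon$ of $g\circ e$ on $\cX$ and has cost at most $km+O(\sqrt m\log m)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

\begin{theorem}\label{thm:ranks}
There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$,
\begin{align}\label{eq:ranks}
k_Jm-O(1)\le R_m(\epsilon)\le k_Tm+O(\sqrt m\log m).
\end{align}
Moreover, $k_J\le k_T\le k_J+1$. If $\ba^*$ is PL with Jacobian rank $r$, then $r\le k_J\le k_T\le r+1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ranks}.
\end{proof}

Thus, in the limit $\epsilon\downarrow0$, the estimate $r+1/2$ has error at most $1/2$. By Corollary \ref{cor:und}, no algorithm has a smaller worst-case error. The following cases can be settled exactly.

\begin{theorem}\label{thm:exact}
We have $k_J=k_T=k$, and hence $R_m(\epsilon)/m\to k$ for each $\epsilon\in(0,\epsilon_0]$, in the following cases.
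\begin{itemize}
\item[(a)] $k_J\le1$.
\item[(b)] $\ba^*$ is PL with Jacobian rank $r\ge1$, and its image collapses onto a polyhedron of smaller dimension. Here $k=r$.
\item[(c)] $\cX$ is homeomorphic to a compact connected PL manifold of dimension $r\ge1$, and $\ba^*$ is injective. Here $k=r$ if the boundary is nonempty, and $k=r+1$ otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The last theorem justifies calling $k$ the number of features.

\begin{theorem}\label{thm:feat}
Suppose that $k_J=k_T=k\ge1$ and $0<\epsilon\le\epsilon_0$. Consider any network of depth $m$ that satisfies \eqref{eq:feas} and has cost at most $R_m(\epsilon)+1$.
\begin{itemize}
\item[(a)] There are matrices $\mathbf U^{(i)}$, each with $k$ singular values equal to one and the rest zero, such that
\begin{align}
\frac1m\sum_{i=1}^m\|\bW^{(i)}-\mathbf U^{(i)}\|_F^2=O\Big(\frac{\log m}{\sqrt m}\Big).
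\end{align}
\item[(b)] Fix $\tau,\beta>0$ and let $\sigma=e^{-\beta m}$. Uniformly over $\tau m\le i<m$,
\begin{align}
\sup_Z\frac{I_\sigma(\bff^{(i)}(Z))}{\log(1/\sigma)}=k+O\Big(\frac{\sqrt{\log m}}{m^{1/4}}\Big),
\end{align}
where $Z$ ranges over finitely supported inputs in $\cB$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:feat}.
\end{proof}

Given Theorem \ref{thm:ranks} and its proof, part (a) follows the argument of \cite{J2}. Part (b) concerns the features themselves, and needs no assumption on the neural tangent kernel.

\subsection{Two Examples}
\subsubsection{Softmax Classification on a Manifold}
For the logarithmic loss with positive posteriors, let $\ba^*(x)$ be the centered vector of log-posteriors. Suppose that the data lie on a closed connected PL $r$-manifold and that distinct inputs have distinct posteriors. By Theorem \ref{thm:exact}(c), the network extracts $r+1$ features, regardless of the ambient dimension and the number of classes. For a Klein bottle it extracts three, although no three continuous features distinguish all its points.

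\subsubsection{Mean-square Estimation of a Sparse Code}
Let $\cX=[0,1]^d$ with $d\ge2r+1$, and let
\begin{align}
a_j^*(x)=\mathbb E[Y_j\mid X=x]=(x_j-x_{(r+1)})_+,
\end{align}
where $x_{(r+1)}$ is the $(r+1)$-th largest coordinate. This map retracts $\cX$ onto its $r$-sparse vectors. They form an $r$-dimensional cone, which is collapsible. By Theorem \ref{thm:exact}(b), the count is $r$.

In contrast, no map within $\epsilon<1/2$ of $\ba^*$ factors through a continuous $e:\cX\to\R^{2r-1}$. To see this, use only the first $2r+1$ coordinates. For a unit vector $z$ with coordinate sum zero, subtract its median from each coordinate and normalize in $\|\cdot\|_\infty$. This defines a continuous odd map $v$ on $S^{2r-1}$, and $v(z)_+$ is $r$-sparse. The Borsuk--Ulam theorem gives $e(v(z)_+)=e(v(-z)_+)$ for some $z$. The Bayes actions at these two inputs are at distance at least one, which proves the claim.

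Consequently, every weight matrix has rank at least $2r$. Yet in almost all layers of an optimal network, only $r$ singular values stay away from zero.

\section{Conclusion}
The number of features selected by the parameter norm at large depth is uncomputable. For small positive tolerances, we have found the best possible algorithmic error and the exact value for several natural classes. Theorems \ref{thm:ranks}--\ref{thm:feat} require $\epsilon>0$, and the domains in Theorem \ref{thm:und} are not convex. We have not determined the exact cost when $k_J<k_T$. All results concern optimal networks, rather than the dynamics of training.

\appendices

\section{Proof of Lemma \ref{lem:info}}\label{app:info}
(a) We include a short proof for completeness. By scaling, take $\sigma=1$. For $\theta\in[0,1]$, let
\[
Y_\theta=\big(\sqrt\theta Z+N,\ \sqrt{1-\theta}\,T(Z)+N'\big),
\]
with independent noises. The derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean-square error \cite{GSV}. Apply this identity to each component of $Y_\theta$, conditionally on the other. If $Z'$ is a conditionally independent copy of $Z$ given $Y_\theta$, we obtain
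\[
\frac{d}{d\theta}I(Z;Y_\theta)=\frac14\mathbb E\big[\|Z-Z'\|^2-\|T(Z)-T(Z')\|^2\big]\ge0.
\]
Comparing $\theta=0$ with $\theta=1$ proves (a).

(b) Append zero coordinates if $Z$ has fewer than $k$, and use the right singular vectors of $A$ as a basis. Let
\[
D=\operatorname{diag}(t_1/t_k,\ldots,t_k/t_k,1,\ldots,1).
\]
Then $AD^{-1}/t_k$ is a contraction. Writing $\mathsf H$ for differential entropy, part (a) gives
\begin{align*}
I_{t_k\sigma}(AZ)&\le I_\sigma(DZ)\\
&=\mathsf H(Z+\sigma D^{-1}N)-\mathsf H(\sigma D^{-1}N)\\
&\le\mathsf H(Z+\sigma N)-\mathsf H(\sigma N)+\log\det D.
\end{align*}
The last step holds because $N$ is distributed as $D^{-1}N$ plus an independent Gaussian vector.

(c) Let $Z$ be uniform on a maximal $\sigma$-separated subset $\{z_1,\ldots,z_M\}$ of $\mathcal S$. Maximality gives $\vol_k\mathcal S\le C_k'M\sigma^k$. Separation bounds $\sum_j e^{-\|y-z_j\|^2/(2\sigma^2)}$ by a constant depending only on $k$. Thus $Z+\sigma N$ has density at most $C_k''/(M\sigma^k)$, and $I_\sigma(Z)\ge\log M-C_k'''$. This proves (c).

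\section{Proof of Lemma \ref{lem:vol}}\label{app:vol}
We may assume that the image has positive volume. Fix $\theta>0$, and put $t_{ij}=s_j(A_i)+\theta$ and $\sigma=\prod_i t_{ik}$. For any finitely supported $Z$ in $\mathcal K$, repeated use of Lemma \ref{lem:info}(a) and (b) gives
\[
I_\sigma(G(Z))+k\log\sigma\le I_1(Z)+\sum_{i=1}^m\sum_{j=1}^k\log t_{ij}.
\]
For any $z_0\in\mathcal K$, comparison with the law of $z_0+N$ gives
\[
I_1(Z)\le\tfrac12\mathbb E\|Z-z_0\|^2\le\tfrac12(\operatorname{diam}\mathcal K)^2.
\]
Choose $Z$ so that $G(Z)$ has the distribution supplied by Lemma \ref{lem:info}(c). Exponentiating and letting $\theta\downarrow0$ proves the lemma.

\section{Proof of Theorem \ref{thm:und}}\label{app:und}
Cohomology has integer coefficients, and $J=[0,1]$.

\emph{Step 1: Encoding the equation.}
By introducing variables for intermediate products, rewrite the equation as a system of equations of degree at most two. Homogenize with a variable $z_0$. This gives integer quadratic forms
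\[
q_j(z)=\sum_{0\le a\le b\le\nu}c_{jab}z_az_b,\qquad j=1,\ldots,s.
\]
The equation is solvable exactly when these forms have a common integer zero with $z_0=1$.

Following \cite{Cadek}, take a wedge of $(r-1)$-spheres $S_0,\ldots,S_\nu$, with inclusions $\iota_a$. For each $j$, attach a $(2r-2)$-cell along the sum of Whitehead products $\sum c_{jab}[\iota_a,\iota_b]$. Call the result $E$, and put $S=S_0$. A finite simplicial model of $(E,S)$ can be constructed effectively from simplicial attaching maps and their mapping cones, as in \cite{Cadek}. From the cells,
\[
H^{r-1}(E)\cong\Z^{\nu+1},\qquad H^{2r-2}(E)\cong\Z^s.
\]

Whitehead products are natural and bilinear. Since $r-1$ is even, the Whitehead square $[\iota,\iota]$ of the identity of $S^{r-1}$ has Hopf invariant $\pm2$ \cite{Wh}. A map from the wedge to $S$ with degrees $z_0,\ldots,z_\nu$ sends the $j$-th attaching class to $q_j(z)[\iota,\iota]$. This has two consequences.
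\begin{itemize}
\item[(P1)] If the equation is solvable, some such map of degree one on $S$ extends over $E$. By homotopy extension and relative simplicial approximation, there is a PL retraction $E\to S$.
\item[(P2)] If $\xi\in H^{r-1}(E)$ has values $z_0,\ldots,z_\nu$ on the spheres, then $\xi\smile\xi$ has value $\pm2q_j(z)$ on the $j$-th cell. Hence a class with $\xi\smile\xi=0$ and $\langle\xi,[S]\rangle=\pm1$ yields an integer solution.
\end{itemize}

Identify $S$ with the boundary of $D=[-2,2]^r$, and let $\cX=E\cup_S D$. For $y\in D$, put $\ell(y)=\min\{1,2-\|y\|_\infty\}$. Let $w(y)\in\R^{r+1}$ consist of the coordinates of $y$ clipped to $[-\ell(y),\ell(y)]$, followed by $\ell(y)$. Then $w$ is PL, vanishes on $S$, and takes values in the boundary of the pyramid
\[
P=\{(y,\ell):\|y\|_\infty\le\ell\le1\}.
\]
Each interior point of the top face has one preimage, near which $w(y)=(y,1)$. So the induced map $D/S\to\partial P$ has degree $\pm1$.

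Define $\ba^*=w$ on $D$ and $\ba^*=0$ on $E$. Triangulate $\cX$ so that $\ba^*$ is affine on each simplex, with rational vertex values, and realize it inside a standard simplex. The Jacobian rank is $r$.

\emph{Step 2: The solvable case.}
By (P1), there is a PL retraction $e:\cX\to D$ with $e(E)\subseteq S$. Then $\ba^*=w\circ e$. As in \cite{J1}, compute $e$, shift it into the positive orthant, apply identity layers of width $r$, and finally undo the shift and compute $w$. This gives $R_m(0)\le rm+O(1)$.

Let $\pi$ be the projection onto the first $r$ output coordinates. If \eqref{eq:feas} holds, then $\pi\ba$ is within $1/8$ of the identity on $[-1,1]^r\subset D$. By degree theory, its image contains $(-7/8,7/8)^r$. Lemma \ref{lem:vol} bounds $\prod_i\omega_r(\bW^{(i)})$ below by a positive constant. Since $s^2\ge1+2\log s$, the cost is at least $rm-O(1)$. This proves (a).

\emph{Step 3: Two sets of small volume.}
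Suppose that \eqref{eq:gap} fails. Then, for some $\gamma$ with
\begin{align}\label{eq:gamma}
0<\gamma<\frac{2r-5}{2r-1},
\end{align}
there are arbitrarily deep networks satisfying \eqref{eq:feas} with cost at most $(r+\gamma)m$. Put $c_i=\|\bW^{(i)}\|_F^2$. The AM--GM inequality gives $\prod_i c_i\le(r+\gamma)^m$.

Cut the network after a layer $t$, to be chosen below, and write $\ba=\psi\circ\phi$ with $\phi=\bff^{(t)}$. Fix $x_0\in E$ and define
\begin{align*}
F(x,\lambda)&=\psi\big((1-\lambda)\phi(x_0)+\lambda\phi(x)\big),\\
G(x,\lambda,\lambda')&=\big(\pi F(x,\lambda),\pi F(x,\lambda')\big),
\end{align*}
for $x\in\cX$ and $\lambda,\lambda'\in J$.

To apply Lemma \ref{lem:vol} to $F$, carry $\lambda$ as an extra coordinate and multiply it by $s_1(\bW^{(i)})$ in each layer $i\le t$. After layer $t$, the state is $(z,u)=(\phi(x),\Lambda\lambda)$, where $\Lambda=\prod_{i\le t}s_1(\bW^{(i)})$. Here $\Lambda>0$, because $\ba$ is not constant. Also,
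\[
\|z-\phi(x_0)\|\le\Lambda\operatorname{diam}\cX,\qquad 0\le u\le\Lambda.
\]
On this set, the map $(z,u)\mapsto\phi(x_0)+(u/\Lambda)(z-\phi(x_0))$ is $(1+\operatorname{diam}\cX)$-Lipschitz. It therefore contributes only a constant factor in Lemma \ref{lem:vol}. For $G$, carry two extra coordinates, and then run two copies of $\psi$ in parallel.

For positive weights $\mu_j$ with sum $\mu$, the weighted AM--GM inequality gives
\[
\prod_j s_j(\bW^{(i)})^{\mu_j}\le(c_i/\mu)^{\mu/2}\prod_j\mu_j^{\mu_j/2}.
\]
Write $W=\bW^{(i)}$ and $s_1=s_1(W)$. The linear maps occurring in $F$ and $G$ then satisfy
\begin{align*}
\omega_{r+1}(W\oplus s_1)&\le2\,(c_i/(r+1))^{(r+1)/2},\\
\omega_{r+1}(W)&\le(c_i/(r+1))^{(r+1)/2},\\
\omega_{2r}(W\oplus s_1\oplus s_1)&\le3^{3/2}2^{-r}(c_i/r)^r,\\
\omega_{2r}(W\oplus W)&\le(c_i/r)^r.
\end{align*}
Using $3^{3/2}<2^{5/2}$ and $1+u\le e^u$, Lemma \ref{lem:vol} yields
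\begin{align}
\vol_{r+1}F(\cX\times J)&\le C\,2^t e^{-(1-\gamma)m/2},\label{eq:v1}\\
\vol_{2r}G(\cX\times J^2)&\le C\,2^{-(r-5/2)t}e^{\gamma m}.\label{eq:v2}
\end{align}
By \eqref{eq:gamma}, there is $\tau$ with
\[
\frac{\gamma}{r-5/2}<\tau<\frac{1-\gamma}2.
\]
Take $t=\lfloor\tau m/\log2\rfloor$. Then $1\le t<m$ for large $m$, and both volumes tend to zero.

Choose $\nu+2$ independent uniform points $p_j=(y_j,\ell_j)$ in
\[
(-1/4,1/4)^r\times(1/2,3/4).
\]
They lie inside $P$, at distance greater than $1/8$ from $\partial P$. By \eqref{eq:v1}, \eqref{eq:v2}, and a union bound, for large $m$ we can fix them so that
\begin{align}
p_j&\notin F(\cX\times J)&&\text{for all }j,\label{eq:miss1}\\
(y_j,y_{j'})&\notin G(\cX\times J^2)&&\text{for all }j\ne j'.\label{eq:miss2}
\end{align}

\emph{Step 4: Extracting an integer solution.}
Let $\Gamma_j=\{(y_j,\ell):\ell\ge\ell_j\}$ be the upward ray from $p_j$. Its complement is contractible. Hence we may choose a generator
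\[
u_j\in H^r(\R^{r+1}\setminus\{p_j\},\ \R^{r+1}\setminus\Gamma_j)\cong\Z.
\]
Since $\ba^*=0$ on $E$, the map $F$ sends $(\cX\times\{0\})\cup(E\times\{1\})$ into the closed ball of radius $1/8$ about the origin. This ball misses $\Gamma_j$. By \eqref{eq:miss1}, we obtain a class
\[
F^*u_j\in H^r(E\times J,E\times\partial J)\cong H^{r-1}(E).
\]
Denote the corresponding element of $H^{r-1}(E)$ by $\xi_j$.

First, $\langle\xi_j,[S]\rangle=\pm1$. Indeed, the cycles $S\times J$ and $D\times\{1\}$ are homologous up to sign in $D\times J$, relative to $(D\times\{0\})\cup(S\times\{1\})$. On $D\times\{1\}$ we have $F=\ba$. The straight-line homotopy from $\ba|_D$ to $w$ avoids $p_j$ and keeps $S$ inside the small ball. So the value is $\pm\deg w=\pm1$.

Second, $\xi_j\smile\xi_{j'}=0$ for $j\ne j'$. To see this, consider the compact sets
\[
\Sigma_j=\{x\in E:F(x,\lambda)\in\Gamma_j\text{ for some }\lambda\in J\}.
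\]
By naturality, $\xi_j$ restricts to zero on $E\setminus\Sigma_j$. By \eqref{eq:miss2}, $\Sigma_j$ and $\Sigma_{j'}$ are disjoint. The two classes thus vanish on two open sets that cover $E$, so their cup product is zero.

Finally, the $\nu+2$ classes $\xi_j$ lie in $\Z^{\nu+1}$. They satisfy an integer relation $\sum_j n_j\xi_j=0$ with some $n_i\ne0$. Multiplying by $\xi_i$ gives $n_i\,\xi_i\smile\xi_i=0$. Since $H^{2r-2}(E)$ is torsion-free, $\xi_i\smile\xi_i=0$. By (P2), the equation has an integer solution. This proves (b).

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
The case $k=0$ is trivial. We use three elementary facts.
\begin{itemize}
\item Since $z_+=(h(z)+\alpha h(-z))/(1-\alpha^2)$, any formula of bounded size built from positive parts and affine maps with bounded coefficients has bounded depth and cost.
\item Since $h$ fixes nonnegative numbers, blocks with nonnegative outputs can be concatenated, and their costs add.
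\item Multiplying a nonnegative signal by $K\ge2$ takes depth and cost $O(\log K)$, using weights at most two.
\end{itemize}

\emph{Step 1: Coordinates.}
Root one of the trees and number its edges $1,\ldots,M$, with ancestors first. Describe a point by $\tau\in[0,1]^M$, where $\tau_i$ is the fraction of edge $i$ covered by the path from the root. The nonzero coordinates form a path, and all but the last equal one. We use these coordinates for each factor of $\cT$.

Approximate $g$ by a PL map. Approximate $e$ by a PL map followed by a PL retraction from a regular neighborhood onto $\cT$ \cite{RS}. These two maps are computed by fixed networks, and the second takes $\cX$ into $\cT$. It remains to carry each tree through the other layers, with error tending to zero and cost $m+O(\sqrt m\log m)$. The $k$ trees are handled in parallel.

\emph{Step 2: One phase.}
Set
\[
T=\lceil\sqrt m\rceil,\quad\eta=1/m,\quad K=2m^{T+1},\quad\Lambda_i=K^{i-M}.
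\]
Between phases, the state is $y_i=\Lambda_i\tau_i$. Let $\chi$ be the PL function interpolating $(0,0)$, $(\eta/2,0)$, $(\eta,1)$, and $(1,2)$.

A phase first appends the coordinate
\[
u=\sum_i\Lambda_i\chi(\tau_i).
\]
This takes depth and cost $O(\log m)$, because the $i$-th summand equals
\[
\frac2\eta\Big[\Big(y_i-\frac{\eta\Lambda_i}2\Big)_+-(y_i-\eta\Lambda_i)_+\Big]+\frac{(y_i-\eta\Lambda_i)_+}{1-\eta}.
\]
Next, it applies at most $T$ \emph{diagonal layers} with weights $\operatorname{diag}(1,1/m,\ldots,1/m)$ and zero biases. The state $(u,y)$ becomes $(u,v)$, where $v=\kappa y$ for some $\kappa\ge m^{-T}$.

Finally, it decodes at bounded depth and cost:
\begin{align}\label{eq:dec}
y_i'=\clip_i\Big(\clip_i(u-o_i-\Lambda_i)+\sum_{j>i}e_{ij}v_j\Big).
\end{align}
Here $\clip_i$ clips to $[0,\Lambda_i]$, and $o_i$ is the sum of $2\Lambda_j$ over the proper ancestors $j$ of $i$. The sign $e_{ij}$ is $+1$ if $j$ is a descendant of $i$, and $-1$ otherwise. We claim that
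\begin{align}\label{eq:move}
y_i'=\Lambda_i\frac{(\tau_i-\eta)_+}{1-\eta}.
\end{align}

This is clear at the root. Otherwise, let $c$ be the last index with $\tau_c>0$.
\begin{itemize}
\item If $i>c$, the sum in \eqref{eq:dec} vanishes and $u\le2\sum_{j\le c}\Lambda_j\le\Lambda_i$. Hence $y_i'=0$.
\item If $i=c$, the sum vanishes and $u-o_i=\Lambda_i\chi(\tau_i)$. This gives \eqref{eq:move}.
\item If $i<c$, then $\tau_i\in\{0,1\}$. The nonzero terms $e_{ij}v_j$ are all positive if $\tau_i=1$, and all negative if $\tau_i=0$. When $\tau_c\ge\eta/2$, we have $v_c\ge\Lambda_c/K\ge\Lambda_i$, so the outer clip returns $\Lambda_i\tau_i$.
\item If $i<c$ and $\tau_c<\eta/2$, then $u$ has the same value as at the vertex obtained by setting $\tau_c=0$. The preceding cases prove the claim at every vertex. The extra term $e_{ic}v_c$ only pushes the outer clip further into saturation.
\end{itemize}
By \eqref{eq:move}, a phase maps the tree to itself and moves each $\tau_i$ by at most $\eta$.

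\emph{Step 3: Total cost.}
Scale each $\tau_i$ by $\Lambda_i$, run $T$ phases, and undo the scaling. The displacement of each coordinate is at most $T\eta\to0$. Undoing the scaling takes depth and cost $O(\log K)=O(\sqrt m\log m)$. All the encoding and decoding blocks together obey the same bound.

Since $T^2\ge m$, the diagonal layers can be distributed among the phases so that the total depth is exactly $m$. Each costs $1+M/m^2$ for this tree. This proves the lemma.

\section{Proof of Theorem \ref{thm:ranks}}\label{app:ranks}
The upper bound in \eqref{eq:ranks} follows from Lemma \ref{lem:tree}.

For the lower bound, assume that $k=k_J\ge1$. Choose $\epsilon_0>0$ so that no PL map on $\R^d$ of rank less than $k$ is within $2\epsilon_0$ of $\ba^*$. Let $\ba$ satisfy \eqref{eq:feas} with $\epsilon\le\epsilon_0$, and put $\delta=\epsilon_0/\sqrt n$. We claim that some projection $\pi$ onto $k$ coordinates satisfies
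\begin{align}\label{eq:proj}
\vol_k\pi\ba(\cB)\ge\delta^k\Big/\binom nk.
\end{align}

Suppose not. On each output axis, shift the grid $\delta\Z$ independently and uniformly. The probability that $\pi\ba(\cB)$ meets the corresponding product grid is at most $\delta^{-k}\vol_k\pi\ba(\cB)$. Hence, for some shifts, no point of $\ba(\cB)$ has $k$ coordinates on the grids. By compactness, there is $\theta\in(0,\delta/4)$ such that no point has $k$ coordinates within $2\theta$ of them.

Round each coordinate to the midpoint of its grid cell, interpolating linearly within distance $\theta$ of the grid points. This moves each output by at most $\epsilon_0$. Near every input in $\cB$, at most $k-1$ rounded coordinates vary. After clipping inputs to $\cB$, we obtain a PL map on $\R^d$ of rank less than $k$ within $2\epsilon_0$ of $\ba^*$. This contradiction proves \eqref{eq:proj}.

By Lemma \ref{lem:vol}, $\prod_i\omega_k(\bW^{(i)})$ is bounded below by a positive constant. Define
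\[
\Delta_i=\sum_{j\le k}\big(s_j(\bW^{(i)})-1\big)^2+\sum_{j>k}s_j(\bW^{(i)})^2.
\]
Since $s^2\ge1+2\log s+(s-1)^2$, we obtain
\begin{align}\label{eq:def}
\sum_i\|\bW^{(i)}\|_F^2\ge km-O(1)+\sum_i\Delta_i.
\end{align}
This proves \eqref{eq:ranks}, and hence $k_J\le k_T$.

Next, every compact $k$-dimensional polyhedron embeds in a product of $k+1$ trees. Take a barycentric subdivision and color each vertex by the dimension of its original face. A point has at most one nonzero barycentric coordinate of each color. The coordinates of one color therefore lie in a star, which gives the embedding. By the Tietze theorem, continuous maps to $\R^n$ extend from the polyhedron to the product.

Apply this to the image of $\cB$ under a PL approximation of rank at most $k_J$. It gives $k_T\le k_J+1$. If $\ba^*$ is PL, applying it to $\ba^*(\cX)$ gives $k_T\le r+1$.

For the remaining inequality, call a continuous map $q:\cX\to\R^k$ \emph{stable} if every continuous map $\R^d\to\R^k$ sufficiently close to $q$ on $\cX$ has an image with nonempty interior. For any continuous $g:\R^n\to\R^k$,
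\begin{align}\label{eq:stable}
g\circ\ba^*\text{ is stable}\quad\Longrightarrow\quad k_J\ge k.
\end{align}
Otherwise, composing PL approximations of $g$ and $\ba^*$ would give approximations of rank less than $k$, whose images have volume zero. By degree theory, a map that restricts to the identity on a parametrized $k$-disk is stable. If $\ba^*$ is PL with Jacobian rank $r$, an affine $g$ produces such a map with $k=r$. Hence $k_J\ge r$.

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
(a) If $k_J=0$, then $\ba^*$ is constant. If $k_J=1$, each approximating PL map sends $\cB$ into a finite graph. Since $\cB$ is simply connected, the map lifts to the universal cover of that graph. The lift has compact image, which lies in a finite subtree. Thus $k_T\le1$.

(b) Melikhov and Zaj\k{a}c \cite{MZ} proved that a compact $r$-dimensional polyhedron PL embeds in a product of $r$ trees if and only if it collapses onto a polyhedron of dimension at most $r-1$. Applying this to $\ba^*(\cX)$ gives $k_T\le r$. Theorem \ref{thm:ranks} gives $k_J\ge r$.

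(c) Since $\ba^*$ is injective, the Tietze theorem writes every continuous $q:\cX\to\R^k$ as $g\circ\ba^*$. Take for $q$ an extension of the coordinates on an $r$-disk in $\cX$. Then \eqref{eq:stable} gives $k_J\ge r$.

If the boundary is nonempty, the manifold collapses onto a polyhedron of smaller dimension. Indeed, one can remove the top simplices along a spanning tree of the dual graph, starting at the boundary. By \cite{MZ}, $\cX$ embeds in a product of $r$ trees, so $k_T\le r$.

If the boundary is empty, collapse the complement of an open disk to a point. The resulting map $q:\cX\to S^r\subset\R^{r+1}$ has degree one modulo two, so it is not null-homotopic. Let $G:\R^d\to\R^{r+1}$ be continuous and within $1/4$ of $q$ on $\cX$. If $G$ missed a point $p$ with $\|p\|<1/2$, then $G|_{\cX}$ would be both null-homotopic and homotopic to $q$ in $\R^{r+1}\setminus\{p\}$. This is impossible, so $q$ is stable and $k_J\ge r+1$. The embedding in Appendix \ref{app:ranks} gives $k_T\le r+1$.

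\section{Proof of Theorem \ref{thm:feat}}\label{app:feat}
(a) By \eqref{eq:ranks} and \eqref{eq:def},
\[
\sum_i\Delta_i\le Q,\qquad Q=O(\sqrt m\log m).
\]
Obtain $\mathbf U^{(i)}$ from $\bW^{(i)}$ by setting its first $k$ singular values to one and the rest to zero. Then $\|\bW^{(i)}-\mathbf U^{(i)}\|_F^2=\Delta_i$, which proves (a).

(b) We have $s_1(\bW^{(j)})\le1+\sqrt{\Delta_j}$ and $s_{k+1}(\bW^{(j)})\le\sqrt{\Delta_j}$. By the Cauchy--Schwarz inequality,
\[
\prod_{j=1}^m(1+\sqrt{\Delta_j})\le\Lambda,\qquad\Lambda=e^{\sqrt{mQ}}.
\]
For $i\ge\tau m$ and large $m$, the AM--GM inequality gives
\[
\prod_{j\le i}\sqrt{\Delta_j}\le(Q/i)^{i/2}<\sigma.
\]
We can therefore choose $\theta_j\in(\sqrt{\Delta_j},1+\sqrt{\Delta_j}]$ with $\prod_{j\le i}\theta_j=\sigma$. In layer $j$, apply Lemma \ref{lem:info}(b) with the $k+1$ numbers $1+\sqrt{\Delta_j},\ldots,1+\sqrt{\Delta_j},\theta_j$, followed by Lemma \ref{lem:info}(a). For every finitely supported $Z$ in $\cB$, this gives
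\[
I_\sigma(\bff^{(i)}(Z))\le k\log(1/\sigma)+k\log\Lambda+O(1).
\]

Conversely, the map from layer $i$ to the projected output in \eqref{eq:proj} is $\Lambda$-Lipschitz. By Lemma \ref{lem:info}(a) and (c), some $Z$ satisfies
\begin{align*}
I_\sigma(\bff^{(i)}(Z))&\ge I_{\Lambda\sigma}(\pi\ba(Z))\\
&\ge k\log(1/\sigma)-k\log\Lambda-O(1).
\end{align*}
Since $\log\Lambda=O(m^{3/4}\sqrt{\log m})$ and $\log(1/\sigma)=\beta m$, part (b) follows.

\end{document}
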